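# A sharp law of robustness for Lipschitz-regularized quantum models on few qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data re-uploading circuits admit a Lipschitz bound $L_\Theta$, proportional to the total norm of their encoding, which Berberich et al. proposed to regularize during training. We determine how much a circuit of arbitrary depth on few qubits can memorize at a given value of $L_\Theta$. Consider $n=\lceil d^\kappa\rceil$ uniformly random points in $[-1,1]^d$ with random labels, for fixed $\kappa>1$, and models on $o(\log d)$ qubits. Up to a factor $d^{o(1)}$, the smallest $L_\Theta$ that fits the labels is
$$\max_{k=0,1,2,\dots}\big(n^{2k+1}d^{-(k^2+k+\nu)}\big)^{1/(2k+2)},$$
where $\nu=1$ for trainable encodings and $\nu=0$ for the best fixed encoding. A single qubit attains this value. For trainable encodings it equals $(n/d)^{3/4}$ up to $n=d^5$, and its exponent then changes infinitely often. The result follows from a depth-independent generalization bound for sub-Gaussian data, which we show to be optimal up to $d^{o(1)}$ in the same regime. In particular, training the encoding saves a factor $d^{1/4+o(1)}$ in $L_\Theta$ for $d^2\le n\le d^5$, a factor $d^{1/6+o(1)}$ for $d^6\le n\le d^{11}$, and so on.

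## I. Introduction

A small Lipschitz bound protects a machine learning model against data perturbations, and it restricts the ability of the model to overfit [1, 2]. The second effect can be measured with random labels [3]. No model generalizes on such data, so a useful complexity measure must grow when they are memorized. For classical models, lower bounds on this growth are known as laws of robustness [4, 5]. They depend on the number of neurons or parameters and weaken as this number increases.

Quantum models can memorize random labels as well [6]. Berberich et al. [7] studied data re-uploading circuits [8] with gates $e^{-\mathrm i(w_j^\top x+\theta_j)H_j}$ and observable $\mathcal M$, for which they derived the Lipschitz bound
$$L_\Theta=2\|\mathcal M\|\sum_{j=1}^N\|w_j\|\|H_j\|. \tag{1}$$
They bounded the generalization error in terms of $L_\Theta$, proposed to regularize it, and argued that the weights $w_j$ should therefore be trainable; see also [9]. Their generalization bound is linear in $L_\Theta$, decays like $n^{-1/(2d+2)}$ in the number $n$ of data points, and involves a covering number that is exponential in the data dimension $d$. This leaves two questions. What is the best generalization bound in terms of $L_\Theta$? At equal $L_\Theta$, how much more can a trainable encoding do than a fixed one?

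Other generalization bounds count accessible frequencies [10, 11] or trainable gates [12]. For one qubit and a scalar input with fixed encoding, the frequency bound is known to be tight [13]. Recent margin bounds count the parameters in the encoding circuit and leave trainable frequencies open [14]. The PAC-Bayesian bounds of [15] depend on the learned channels between fixed encoding steps. Series expansions of bilinear control systems give bounds that do not count gates but grow exponentially with the evolution time [16]. Fixed and tunable encodings are compared in [17] in terms of the depth needed for approximation. To our knowledge, neither question has been answered.

### Contribution

We answer both questions for circuits of arbitrary depth on $o(\log d)$ qubits, up to factors $d^{o(1)}$, when $n$ and $L_\Theta$ are polynomial in $d$. For sub-Gaussian data, we bound the generalization error in terms of an explicit effective number of parameters $V_\nu(L_\Theta)$. For uniform data on the cube, we construct single-qubit circuits that match this bound. The function $V_\nu$ is a piecewise power law with infinitely many pieces, and training the encoding shifts these pieces. We also show that the restriction to $o(\log d)$ qubits cannot be relaxed to $O(\log d)$.

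The upper bound builds on Maurey's sampling method [18] and on randomized Hamiltonian simulation [19–21], combined with counting arguments of Warren [22, 23] and Newman [24]. The construction uses the frequency-space trajectories of magnetic resonance pulse design [25], a Suzuki-type recursion [26], and Hebbian interpolation with tensor features as in [4]. The new ingredients are a recursive unbiased compression of circuits and a hierarchical trajectory that matches it at every level.

### Outline

Section II introduces the models and the function $V_\nu$. Section III states the law of robustness, and Section IV states the generalization bound and its optimality. Section V compares trainable and fixed encodings, and Section VI concludes. The appendices contain the proofs.

## II. Quantum models and their effective number of parameters

We consider models on $q$ qubits with input $x\in\mathbb R^d$, $d\ge2$, of the form
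$$f_\Theta(x)=\langle0|U(x)^\dagger\mathcal MU(x)|0\rangle,\qquad U(x)=G_Ne^{-\mathrm i(w_N^\top x)H_N}G_{N-1}\cdots G_1e^{-\mathrm i(w_1^\top x)H_1}G_0. \tag{2}$$
Here, $\mathcal M$ and the $H_j$ are Hermitian, and the $G_j$ are unitaries that do not depend on $x$. The model of [7] corresponds to $G_0=\mathbb 1$ and $G_j=e^{-\mathrm i\theta_jH_j}$. We use Euclidean and spectral norms, and $L_\Theta$ always denotes (1).

We distinguish two kinds of model families.

- **Trainable encoding ($\nu=1$).** The family consists of all models (2) on $q$ qubits, with any number $N$ of gates.
- **Fixed encoding ($\nu=0$).** An arbitrary list $(w_j,H_j)_{j=1}^N$ is chosen before the data are drawn. The family consists of all models (2) with this list and any $G_j$ and $\mathcal M$.

Our constructions need much less freedom. A *single-qubit ansatz* is a set of models with $\mathcal M=X$ and gates $e^{-\mathrm i(w_j^\top x+\theta_j)H_j}$, for one sequence of generators $H_j\in\{Y/2,Z/2\}$. For $\nu=0$, all its members also share the weights $w_j$.

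For $L\ge1$, define
$$V_\nu(L)=\min_{k=0,1,2,\dots}\big(L^{2k+2}d^{k^2+k+\nu}\big)^{1/(2k+1)}. \tag{3}$$
With $t=\nu+\log_dL$, the $k$-th term equals $L\,d^{\,k+(t-k^2)/(2k+1)}$. This exponent of $d$ is the secant of $\sqrt t$ through $t=k^2$ and $t=(k+1)^2$. By concavity,
$$V_\nu(L)=LWd^k,\qquad k=\big\lfloor\sqrt{\nu+\log_dL}\big\rfloor,\qquad W=\big(Ld^{\nu-k^2}\big)^{1/(2k+1)}\in[1,d). \tag{4}$$
It also follows from (3) that
$$aV_\nu(L)\le V_\nu(aL)\le a^2V_\nu(L)\quad\text{for all }a\ge1. \tag{5}$$

## III. A law of robustness for quantum models

By *random data* we mean $n=\lceil d^\kappa\rceil$ independent pairs $(x_i,y_i)$, where $\kappa>1$ is fixed, $x_i$ is uniform on $[-1,1]^d$, and $y_i$ is an independent uniform sign. The solution of $V_\nu(L)=n$ is
$$L_\nu^\star=\max_{k=0,1,2,\dots}\big(n^{2k+1}d^{-(k^2+k+\nu)}\big)^{1/(2k+2)}. \tag{6}$$

**Theorem III.1.** *Fix $\nu\in\{0,1\}$, $\kappa>1$, and $\eta,\epsilon>0$. For random data, the following statements hold with probability tending to one as $d\to\infty$.*

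*(a) In any given family of type $\nu$ on $q=o(\log d)$ qubits, every model with $\frac1n\sum_i(f_\Theta(x_i)-y_i)^2\le1-\epsilon$ satisfies $L_\Theta\ge d^{-\eta}L_\nu^\star$.*

*(b) A suitable single-qubit ansatz of type $\nu$, chosen independently of the data, contains a model with $L_\Theta\le d^\eta L_\nu^\star$ and $\max_i|f_\Theta(x_i)-y_i|\le\epsilon$.*

The proof is given in Appendix C. The zero function has mean squared error one. Thus, beating it by a constant requires essentially the same Lipschitz bound as fitting every label, regardless of the depth. Table I lists the first regimes.

| Range of $n$ | Fixed: $L_0^\star$ | Trainable: $L_1^\star$ | $L_0^\star/L_1^\star$ |
|---|---|---|---|
| $d<n\le d^2$ | $n^{1/2}$ | $n^{3/4}d^{-3/4}$ | $d^{3/4}n^{-1/4}$ |
| $d^2\le n\le d^5$ | $n^{3/4}d^{-1/2}$ | $n^{3/4}d^{-3/4}$ | $d^{1/4}$ |
| $d^5\le n\le d^6$ | $n^{3/4}d^{-1/2}$ | $n^{5/6}d^{-7/6}$ | $d^{2/3}n^{-1/12}$ |
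| $d^6\le n\le d^{11}$ | $n^{5/6}d^{-1}$ | $n^{5/6}d^{-7/6}$ | $d^{1/6}$ |

*Table I. Smallest Lipschitz bound (1) that fits random data on $o(\log d)$ qubits, up to $d^{o(1)}$.*

Theorem III.1 concerns the bound (1), not the smallest Lipschitz constant of $f_\Theta$. With high probability, the points $x_i$ have pairwise distances of order $\sqrt d$, so the labels can be interpolated by a function with Lipschitz constant $O(d^{-1/2})$. The theorem shows that (1) cannot certify anything close to this robustness for a model on few qubits that fits the data.

The restriction on $q$ is necessary, as a standard kernel construction shows.

**Proposition III.2.** *For random data and $q=\lceil3\log_2n\rceil$, with probability tending to one, a model with a fixed product encoding achieves $\max_i|f_\Theta(x_i)-y_i|=o(1)$ and $L_\Theta=O(\log n)$.*

Hence, logarithmically many qubits reduce the required Lipschitz bound from polynomial to logarithmic, which no increase in depth can do.

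## IV. Generalization of quantum models on few qubits

Let $\mathcal R$ and $\mathcal R_n$ denote the expected and the empirical risk.

**Theorem IV.1.** *(informal version) Consider sub-Gaussian inputs, a bounded Lipschitz loss, and a family of type $\nu$ on $q$ qubits. With high probability, all its members satisfy*
$$|\mathcal R(f_\Theta)-\mathcal R_n(f_\Theta)|\lesssim2^q\,4^k\,(\ln n)^2\sqrt{\frac{V_\nu(L)}n}, \tag{7}$$
*where $L=\max\{1,L_\Theta\}$ and $k$ is given by (4).*

Appendix A contains the full statement and its proof. The bound holds for all $d\ge2$ and $q\ge1$, and it does not involve the number of gates. For $\nu=1$, comparing the secants in (3) gives $V_1(L)\le L^{4/3}d\cdot d^{-(k-1)(k-2)/3}$. The last factor absorbs $4^k$ in (7), so that
$$|\mathcal R(f_\Theta)-\mathcal R_n(f_\Theta)|\lesssim2^q(\ln n)^2\,L^{2/3}\sqrt{d/n}. \tag{8}$$
Compared with [7], the dependence on $L_\Theta$ is sublinear, the dependence on $d$ is polynomial, and the rate is $n^{-1/2}$ up to logarithms. The price is the factor $2^q$.

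These bounds also make the role of the regularization parameter $\lambda$ in [7] explicit. For a loss in $[0,1]$, consider any parameters at which the cost $\mathcal R_n+\lambda\sum_j\|w_j\|^2\|H_j\|^2$ is at most one, as it is for zero weights. The Cauchy–Schwarz inequality gives $L_\Theta\le2\|\mathcal M\|\sqrt{N/\lambda}$, which can be inserted into (8).

The next result shows that $V_\nu$ cannot be improved by any power of $d$, even by using a different learning algorithm.

**Theorem IV.2.** *Fix $\nu\in\{0,1\}$ and $\tau,\eta>0$, let $L=d^\tau$, and let the inputs be uniform on $[-1,1]^d$. For all large $d$, each of the following holds for some single-qubit ansatz of type $\nu$ whose members satisfy $L_\Theta\le L$.*

*(a) For random data with fixed $\kappa>1$ and the loss $\ell(y,z)=(1-yz)/2$,*
$$\mathbb E\sup_\Theta\big(\mathcal R(f_\Theta)-\mathcal R_n(f_\Theta)\big)\ge d^{-\eta}\min\Big\{1,\sqrt{V_\nu(L)/n}\Big\}.$$

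*(b) The ansatz is finite. If $f$ is a uniformly random member and the labels $y\in\{\pm1\}$ have conditional mean $f(x)$, then every estimator of $f$ from $n\le d^{-\eta}V_\nu(L)$ samples has $L^2$ error at least $\epsilon_0$ with probability $1-o(1)$. Here, $\epsilon_0>0$ does not depend on $d$.*

The proof is given in Appendix B.

## V. Quantifying the benefit of trainable encodings

Theorem III.1 compares trainable encodings with the best encoding that can be fixed in advance, allowing arbitrary directions, arbitrarily small weights, and any depth. The maximum in (6) is attained at $k$ when
$$k(k+1)-\nu\le\log_dn\le(k+1)(k+2)-\nu.$$
Consequently, for every $k\ge1$,
$$L_0^\star/L_1^\star=d^{1/(2k+2)}\qquad\text{for}\qquad d^{k^2+k}\le n\le d^{k^2+3k+1}. \tag{9}$$
Between these ranges, the exponent of the ratio is linear in $\log_d n$. It approaches $1/2$ as $\kappa\downarrow1$.

For the task of fitting random data on few qubits, this gives a quantitative form of the thesis of [7]. At every fixed $\kappa>1$, a trainable encoding achieves a polynomially smaller Lipschitz bound than any fixed encoding. However, the gain never exceeds $d^{1/2+o(1)}$, and its exponent tends to zero as $\kappa\to\infty$.

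The proofs indicate where the gain comes from. A trainable gate sets $d$ coefficients at the cost of their Euclidean norm, whereas a fixed encoding pays for each coefficient separately. This saving applies to only one linear factor of each feature, and larger data sets require features with more factors.

The lower bound for $\nu=0$ covers the usual circuits that repeat one encoding block. The optimal fixed encoding we construct is not of this form, and we do not claim that such circuits attain $L_0^\star$.

## VI. Conclusion

We determined, up to factors $d^{o(1)}$, the worst-case generalization error and the memorization threshold associated with the Lipschitz bound (1). The results hold for arbitrary depth on $o(\log d)$ qubits, with sample size and Lipschitz bound polynomial in $d$. In this regime a single qubit is optimal, and the benefit of training the encoding is an explicit power of $d$.

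Two questions remain open. We have not optimized the factor $2^q$, so the transition between Theorem III.1 and Proposition III.2 at $q\asymp\log d$ is not resolved. Further, our constructions are asymptotic, and it would be useful to replace their factor $d^{o(1)}$ by a constant.

## Appendix A: Full version and proof of Theorem IV.1

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$. Write $\bar f$ for $f$ clipped to $[-1,1]$, so that $\bar f_\Theta=f_\Theta$ if $\|\mathcal M\|\le1$. Define $\mathcal R(f)=\mathbb E\,\ell(y,\bar f(x))$ and $\mathcal R_n(f)=\frac1n\sum_i\ell(y_i,\bar f(x_i))$. In this appendix, $C$ denotes universal constants and $D=2^q$.

**Theorem A.1.** *Let $n,d\ge2$ and suppose that*

1. *$\ell(y,\cdot):[-1,1]\to[0,1]$ is $L_\ell$-Lipschitz for every $y$, and*
2. *$\mathbb E\exp((u^\top x)^2/4)\le2$ for every unit vector $u$.*

*Fix a family of type $\nu$ on $q$ qubits and $\delta\in(0,1)$. With probability at least $1-\delta$, every member satisfies*
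$$|\mathcal R(f_\Theta)-\mathcal R_n(f_\Theta)|\le CL_\ell\,2^q4^k(\ln n)^2\sqrt{\frac{V_\nu(L)}n}+\sqrt{\frac{\ln(8L/\delta)}{2n}},$$
*where $L=\max\{1,L_\Theta\}$ and $k$ is given by (4).*

Assumption 2 holds for standard Gaussian inputs and for inputs with independent centered coordinates in $[-1,1]$.

For now, fix $L\ge1$, take $k$, $W$, and $V=V_\nu(L)$ from (4), and set $\sigma^2=100\ln n$. Note that $k\ge\nu$. We first replace each model with $L_\Theta\le L$ by a random function with few parameters, and then count the resulting functions.

### 1. Products of random matrices

For a random matrix $A$, define the norm $\|A\|_*=\max_{\|\phi\|=1}(\mathbb E\|A\phi\|^2)^{1/2}$. Conditioning shows that $\|AA'\|_*\le\|A\|_*\|A'\|_*$ for independent $A$ and $A'$.

**Lemma A.2.** *Let $A_1,\dots,A_b$ be deterministic with $\|A_j\|\le\rho$, where $\rho\ge1$. Let $\Delta_1,\dots,\Delta_b$ be independent and centered, with $\|\Delta_j\|_*\le\alpha$ and $b\alpha^2\le1$. Then $\Delta=\prod_j(A_j+\Delta_j)-\prod_jA_j$ is centered and $\|\Delta\|_*\le\sqrt{2b}\,\rho^b\alpha$.*

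*Proof.* For a unit vector $\phi$, expand $\Delta\phi$ over the nonempty sets $S$ of positions at which $\Delta_j$ is chosen. Each term is centered. Distinct terms are orthogonal in $L^2$, because some $\Delta_j$ occurs in exactly one of them. The term for $S$ has squared $L^2$ norm at most $\rho^{2b}\alpha^{2|S|}$. The sum is at most $\rho^{2b}((1+\alpha^2)^b-1)\le2b\alpha^2\rho^{2b}$. $\square$

### 2. Recursive compression of a circuit

Fix $\epsilon\in(0,1]$ and a model $f$ with $L_\Theta\le L$ and $\mu:=\|\mathcal M\|>\epsilon$. Set $B=L/(2\mu)$.

Move all $G_j$ to the left in (2) and absorb them into $\mathcal M$. This conjugates the generators and the observable without changing their norms. Assign to gate $j$ a subinterval of $[0,1]$ of length proportional to $\|w_j\|\|H_j\|$. Then $U(x)$ is the time-ordered exponential of $-\mathrm i(u(t)^\top x)K(t)$ over $[0,1]$. Here, $u$ and $K$ are piecewise constant, $K(t)$ is Hermitian, and
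$$\|u(t)\|\le1,\qquad\|K(t)\|\le B.$$
On the interval of gate $j$ we take $u(t)=w_j/\|w_j\|$. If all products $\|w_j\|\|H_j\|$ vanish, we take $u=0$ and $K=0$. For a fixed encoding, $u$ is therefore the same for all members of the family. We write $U_I(x)$ for the evolution over an interval $I$.

Set
$$a=3\sigma/\epsilon,\qquad m=\lceil a^2LW\rceil,\qquad b=16d.$$
Split $[0,1]$ into $m$ equal intervals of *level* $k$. Recursively, split each interval of level $l>\nu$ into $b$ equal intervals of level $l-1$. The $T=mb^{k-\nu}$ intervals of level $\nu$ are the *leaves*. We call $x$ *regular* if
$$\frac1{|I|}\int_I(u(t)^\top x)^2\,\mathrm dt\le\sigma^2 \tag{A1}$$
for every leaf $I$. In this case, (A1) holds at all levels, and $\|U_I(\zeta x)\|\le e^{|\zeta|\sigma B|I|}$ for $\zeta\in\mathbb C$.

We define random matrix polynomials $\tilde U_I$ and $\hat U_I$ in $x$, starting at the leaves.

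- For each leaf $I$ independently, draw an order $s\ge1$ with probability $2^{-s}$. Draw $s$ independent uniform times in $I$, sort them as $t_1\le\dots\le t_s$, and set
$$\tilde U_I(x)=\mathbb 1+\frac{(-2\mathrm i|I|)^s}{s!}K(t_s)\cdots K(t_1)\prod_{j=1}^su(t_j)^\top x. \tag{A2}$$
- For any other interval, $\tilde U_I$ is the ordered product of the $\hat U_{I'}$ over its children $I'$.
- At every level $l$, we obtain $\hat U_I$ from $\tilde U_I$ by replacing its homogeneous part of degree $l$ with that of the Taylor series of $U_I$.

The collection of all orders and times is called a *draw*. Its distribution does not depend on the model.

**Lemma A.3.** *Let $I$ have level $l$, let $x$ be regular, and put $r_I=1/(3\sigma B|I|)$. Then $\Delta_I=\hat U_I-U_I$ is centered, has no Taylor terms of degree at most $l$, and satisfies*
$$\|\Delta_I(\zeta x)\|_*\le d^{-(l^2-\nu)/2}\,(|\zeta|/r_I)^{l+1}\qquad\text{for }|\zeta|\le r_I. \tag{A3}$$

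*Proof.* All functions of $\zeta$ below are entire with respect to $\|\cdot\|_*$. For (A2), this follows from the factor $1/s!$, and the property is preserved by products of independent factors and by replacing a Taylor coefficient.

Let $E_I=\tilde U_I-U_I$. It suffices to show that $E_I$ is centered, has no terms of degree below $l$, and satisfies
$$\sup_{|\zeta|\le r_I}\|E_I(\zeta x)\|_*\le\tfrac12d^{-(l^2-\nu)/2}. \tag{A4}$$
Indeed, $\Delta_I$ is $E_I$ with its term of degree $l$ removed. That term is centered and, by Cauchy's estimate, also obeys (A4). The Schwarz lemma for a zero of order $l+1$ then gives (A3).

We use induction on $l$. For a leaf, $l=\nu$ and $l^2-\nu=0$. The Dyson series gives $\mathbb E\tilde U_I=U_I$, and $E_I$ has no constant term. The scalar product in (A2) is unaffected by sorting the times, so its second moment given $s$ is at most $\sigma^{2s}$. Since centering does not increase $\|\cdot\|_*$, we obtain
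$$\|E_I(\zeta x)\|_*^2\le\sum_{s\ge1}2^{-s}\frac{(2|\zeta|\sigma B|I|)^{2s}}{(s!)^2}\le\sum_{s\ge1}\frac{(2/9)^s}{(s!)^2}\le\frac14.$$

Now let $l>\nu$. The errors of the children have no terms of degree below $l$, so neither has $E_I$. Each child has radius $br_I$. For $|\zeta|\le r_I$, Lemma A.2 applies with $\rho=e^{1/(3b)}$ and $\alpha=d^{-((l-1)^2-\nu)/2}b^{-l}$. It shows that $E_I$ is centered and that
$$\|E_I(\zeta x)\|_*\le\sqrt2\,e^{1/3}\,(16d)^{1/2-l}\,d^{-((l-1)^2-\nu)/2}\le\tfrac12d^{-(l^2-\nu)/2},$$
where we used $\sqrt2e^{1/3}<2$ and $l\ge1$. $\square$

Let $\hat U$ be the ordered product of the $m$ polynomials $\hat U_I$ of level $k$, and put $\hat\phi(x)=\hat U(x)|0\rangle$. Define
$$\hat f=\langle\hat\phi|\mathcal M|\hat\phi\rangle/\langle\hat\phi|\hat\phi\rangle,$$
with $\hat f=0$ where $\hat\phi=0$.

**Lemma A.4.** *For every regular $x$, we have $\mathbb E|\hat f(x)-f(x)|^2\le2\epsilon^2$.*

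*Proof.* At level $k$, we have $1/r_I=(aL/m)\,\epsilon/(2\mu)\le1$, so (A3) applies with $\zeta=1$. Let $\alpha$ be its right-hand side. By (4), $m^{2k+1}\ge a^{4k+2}L^{2k+2}d^{\nu-k^2}$. Since $a\ge1$ and $\epsilon<\mu$, it follows that
$$m\alpha^2=\frac{d^{\nu-k^2}(aL)^{2k+2}}{m^{2k+1}}\Big(\frac\epsilon{2\mu}\Big)^{2k+2}\le\frac{\epsilon^2}{4\mu^2}\le1.$$
The matrices $U_I(x)$ are unitary, so Lemma A.2 applies with $\rho=1$. With $\phi=U(x)|0\rangle$, it gives $\mathbb E\|\hat\phi-\phi\|^2\le\epsilon^2/(2\mu^2)$.

The projectors onto $\phi$ and $\hat\phi$ differ in trace norm by twice the distance from $\phi$ to the line $\mathbb C\hat\phi$. Hence, $|\hat f-f|\le2\mu\|\hat\phi-\phi\|$, which also holds for $\hat\phi=0$. The claim follows. $\square$

### 3. Covering numbers

Let $F_L\subseteq[-1,1]^n$ be the set of vectors $(\bar f(x_i))_{i=1}^n$ for members $f$ of the family with $L_\Theta\le L$. Let $\mathcal N(r)$ be its covering number at radius $r$ in the norm $\|\cdot\|/\sqrt n$. Put $J=\lceil\frac12\log_2n\rceil$.

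We use Warren's theorem in the following form [22, 23]: any $S$ real polynomials of degree at most $g\ge1$ in $p$ variables realize at most $(8egS)^p$ sign vectors in $\{-,0,+\}^S$.

**Lemma A.5.** *Suppose $16^kV\le n$. With probability at least $1-1/n$, for all $\epsilon\in\{1,2^{-1},\dots,2^{-J}\}$,*
$$\ln\mathcal N(5\epsilon)\le C\,16^kD^2V\epsilon^{-2}(\ln n)^2.$$

*Proof.* At scale $\epsilon$, set $Q=mb^k$. Since $\epsilon^{-2}\le4n$,
$$T\le Q\le18\sigma^2\epsilon^{-2}16^kV\le7200\,n^3. \tag{A5}$$
It suffices to prove $\ln\mathcal N(5\epsilon)\le CD^2Q\ln n$. Models with $\|\mathcal M\|\le\epsilon$ are covered by the zero vector, so we consider only the others.

**Irregular points for $\nu=0$.** The function $u$ does not depend on the data. By Assumption 2 and the inequalities of Jensen and Markov, a given $x_i$ violates (A1) for a given leaf with probability at most $2e^{-\sigma^2/4}=2n^{-25}$. There are $n$ points, at most $n$ scales, and at most $7200n^3$ leaves per scale. With probability at least $1-1/n$, all points are therefore regular at all scales.

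**Irregular points for $\nu=1$.** Here, $d\le V\le n$. For a set $S$ of $d$ indices and a unit vector $u$, Assumption 2 gives
$$\Pr\Big[\sum_{i\in S}(u^\top x_i)^2>4d\ln(10n^2)\Big]\le2^d(10n^2)^{-d}.$$
Take a union bound over at most $n^d$ sets and over a $\frac12$-net of the sphere with at most $5^d$ elements. With probability at least $1-1/n$, all such $S$ and all $\|u\|\le1$ satisfy
$$\sum_{i\in S}(u^\top x_i)^2\le16d\ln(10n^2)\le d\sigma^2.$$
Averaging over a leaf shows that fewer than $d$ points violate (A1) for that leaf. Thus, every model has at most $Td\le Q$ irregular points.

From now on, fix data for which the relevant event holds.

**Successful draws.** Call a draw *successful* for $f$ if its orders sum to at most $8T$ and
$$\sum_{i:\ x_i\text{ regular}}|\hat f(x_i)-f(x_i)|^2\le8n\epsilon^2.$$
Each order has mean two. By Lemma A.4 and Markov's inequality, a draw is successful with probability at least $1/2$.

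**Parameters.** Fix orders with sum at most $8T$. Then $\hat f$ is determined by the following data:

- the observable, with $D^2$ real parameters;
- the matrix coefficient in (A2) for each leaf, with at most $2D^2Q$ real parameters in total;
- the homogeneous corrections $\hat U_I-\tilde U_I$, with at most $\sum_lmb^{k-l}\,2D^2d^l\le3D^2Q$ real parameters;
- the at most $8T$ vectors $u(t_j)$.

For $\nu=1$, the vectors add at most $8Td=Q/2$ parameters. For $\nu=0$, we fix the entire draw, so that they are constants. In both cases, there are at most $7D^2Q$ parameters.

For $i\le n$ and $z\in\epsilon\mathbb Z\cap[-1,1]$, the quantity $\langle\hat\phi(x_i)|(\mathcal M-z)|\hat\phi(x_i)\rangle$ is a real polynomial in these parameters. Its degree is at most $18T+1$, because a leaf of order $s$ has degree at most $s+1$. There are at most $3n/\epsilon$ such polynomials. Their signs determine each clipped value of $\hat f(x_i)$ to within $\epsilon$; the case $\hat\phi(x_i)=0$ is the one in which all signs for that $i$ vanish. By Warren's theorem and (A5), there are at most $\exp(CD^2Q\ln n)$ sign vectors.

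**The cover for $\nu=1$.** For each model, choose a successful draw. Record its orders, its sign vector, and the irregular indices together with the values $\bar f(x_i)$ rounded to $\epsilon\mathbb Z$. There are at most $2^{8T}$ choices for the orders and at most $(1+3n/\epsilon)^Q$ for the last item. The record determines $(\bar f(x_i))_i$ up to distance $(\sqrt8+1)\epsilon\le4\epsilon$, which proves the claim.

**The cover for $\nu=0$.** We use Newman's argument [24] to avoid recording the times. Choose at most $(3/\epsilon)^n$ of the models under consideration whose vectors approximate those of all others to within $\epsilon$ in every coordinate. Take $\lceil n\log_2(3/\epsilon)\rceil+1$ independent draws. By a union bound, with positive probability every chosen model has a successful draw in this list. Fix such a list. Recording a position in the list and a sign vector gives a cover of radius $5\epsilon$ and of the required size. $\square$

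### 4. Proof of Theorem A.1

Let $\hat{\mathfrak R}=\mathbb E_\varsigma\sup_{z\in F_L}\frac1n\sum_i\varsigma_iz_i$, with independent uniform signs $\varsigma_i$. Dudley's chaining bound [27] states that
$$\hat{\mathfrak R}\le C\Big(2^{-J}+\sum_{j=0}^J2^{-j}\sqrt{\ln\mathcal N(5\cdot2^{-j})/n}\Big).$$
Lemma A.5 and $\hat{\mathfrak R}\le1$ imply
$$\mathbb E\hat{\mathfrak R}\le C4^kD(\ln n)^2\sqrt{V/n}.$$
If $16^kV>n$, this inequality holds trivially.

By the standard Rademacher bound and the contraction inequality [27], with probability at least $1-\delta$, all members with $L_\Theta\le L$ satisfy
$$|\mathcal R-\mathcal R_n|\le2L_\ell\,\mathbb E\hat{\mathfrak R}+\sqrt{\ln(2/\delta)/(2n)}.$$
Apply this with $L=2^j$ and failure probability $2^{-j-1}\delta$ for every $j\ge0$. For a given model, round $\max\{1,L_\Theta\}$ up to a power of two. This increases $k$ by at most one and, by (5), increases $V_\nu$ by at most a factor of four. The theorem follows. $\square$

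## Appendix B: Optimal single-qubit models and proof of Theorem IV.2

In a single-qubit ansatz, $L_\Theta=\sum_j\|w_j\|$. In this appendix, implied constants may depend on the fixed exponents but not on $d$, and $\tilde O$ hides powers of $\ln d$. A probability is *negligible* if it decays faster than every power of $d$. We write $x^{(j)}$ for the $j$-th coordinate of $x$.

### 1. Circuits along a path of frequencies

**Lemma B.1.** *Let $g(x)=\sum_{t=1}^T(v_t^\top x)\cos(\omega_t^\top x+\varphi_t)$, and set $\omega_0=\omega_{T+1}=0$. For every integer $p\ge1$, there is a circuit $S(x)$ with generators $Y/2$ and $Z/2$ such that*
$$\sum_j\|w_j\|\le C_p\Big(\sum_{t=1}^T\|v_t\|+\sum_{t=0}^T\|\omega_{t+1}-\omega_t\|\Big) \tag{B1}$$
*and, whenever $\alpha:=\sum_t|v_t^\top x|\le1$,*
$$\|S(x)-e^{-\mathrm ig(x)Y/2}\|\le C_p\alpha^{p+1}.$$
*The constant $C_p$ depends only on $p$. The generators depend only on $T$ and $p$, and the weights do not depend on the $\varphi_t$.*

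*Proof.* Fix $x$, and put $z_t=\omega_t^\top x+\varphi_t$ and $A=-\mathrm ig(x)Y/2$. Define
$$Y_t^\pm=e^{\mp\mathrm iz_tZ/2}\,Y\,e^{\pm\mathrm iz_tZ/2}=Y\cos z_t\mp X\sin z_t$$
and
$$S_1(\zeta)=\prod_te^{-\mathrm i\zeta(v_t^\top x)Y_t^+/4}\prod_te^{-\mathrm i\zeta(v_t^\top x)Y_t^-/4}.$$
The $X$ terms cancel at first order, so $S_1(\zeta)=e^{\zeta A}+O(\zeta^2)$. For real $\zeta$, merging adjacent $Z$ rotations turns $S_1(\zeta)$ into a circuit with total weight at most $|\zeta|\sum_t\|v_t\|+2\sum_t\|\omega_{t+1}-\omega_t\|$. Its inverse is a circuit with the same total weight.

Define recursively
$$S_{p+1}(\zeta)=S_p(a_p\zeta)^2\,S_p(b_p\zeta)^{-1},\qquad a_p=\frac1{2-2^{1/(p+1)}},\qquad b_p=2^{1/(p+1)}a_p.$$
If $S_p(\zeta)=e^{\zeta A}+\zeta^{p+1}E+O(\zeta^{p+2})$, then
$$S_{p+1}(\zeta)=e^{(2a_p-b_p)\zeta A}+(2a_p^{p+1}-b_p^{p+1})\zeta^{p+1}E+O(\zeta^{p+2})=e^{\zeta A}+O(\zeta^{p+2}).$$

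The product $S_p(\zeta)$ has $3^{p-1}$ factors $S_1(c\zeta)^{\pm1}$, with real constants $c$ that depend only on $p$. Hence, $S=S_p(1)$ satisfies (B1). For complex $\zeta$, both $\|S_1(\zeta)^{\pm1}\|$ and $\|e^{\zeta A}\|$ are at most $e^{|\zeta|\alpha/2}$. The entire function $S_p(\zeta)-e^{\zeta A}$ is thus bounded by some $C_p$ on $|\zeta|\le1/\alpha$, and it vanishes to order $p+1$ at zero. The Schwarz lemma gives the error bound. For $\alpha=0$, there is no error. $\square$

### 2. A hierarchy of features

Fix $\nu$, $\tau>0$, and $\eta>0$, and put $L=d^\tau$. Choose $\beta\in(0,\tau)$ such that $\tau-\beta<\eta/4$ and $\nu+\beta$ is not the square of an integer. Let $B=d^\beta$, and let $k$ and $W$ be given by (4) with $B$ in place of $L$. Then $W$ is a power of $d$ with exponent in $(0,1)$. Choose $\gamma\in(0,\tau-\beta)$ with $d^\gamma=o(W)$.

Put $a=\lfloor\beta\rfloor+1$ and $m=a+k$. For large $d$, there are disjoint sets $I_1,\dots,I_{m+1}$ of coordinates with sizes
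$$r_l=\lceil B^{1/a}\rceil\ \ (l\le a),\qquad r_{a+1}=\lceil W\rceil,\qquad r_l=\lfloor d/(k+1)\rfloor\ \ (a+2\le l\le m+1).$$
Set $h_l=1$ for $l\le a$ and $h_l=1/(r_{a+1}\cdots r_l)$ for $a<l\le m$. Then
$$r_1\cdots r_l\,h_l=O(B)\qquad\text{for all }l\le m. \tag{B2}$$

For $\mathbf j=(j_1,\dots,j_{m+1})\in I_1\times\dots\times I_{m+1}$, define the feature
$$\Phi_{\mathbf j}(x)=\Lambda\,x^{(j_{m+1})}\prod_{l=1}^m\sin\big(h_lx^{(j_l)}\big),$$
where $\Lambda>0$ is chosen such that $\mathbb E\Phi_{\mathbf j}^2=1$ for uniform $x$. For $h\in(0,1]$ and $|z|\le1$, we have $h|z|\sin1\le|\sin hz|\le h$. Consequently, $\Phi$ is a tensor product of $m+1$ independent random vectors, whose entries are independent, symmetric, of unit variance, and bounded by $3$. In particular, the features are orthonormal. Moreover,
$$\Lambda\asymp\prod_lh_l^{-1}\asymp W^kd^{k(k-1)/2}.$$

By (4) and (5), the number $P=r_1\cdots r_{m+1}$ of features satisfies
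$$P\asymp BWd^k=V_\nu(B)\ge d^{-\eta/2}V_\nu(L),\qquad\Lambda\sqrt P\asymp\sqrt{BW^{2k+1}d^{k^2}}=Bd^{\nu/2}. \tag{B3}$$

Let $c\in\mathbb R^P$. For $\nu=0$, we call every $x\in[-1,1]^d$ *admissible* for $c$. For $\nu=1$, we additionally require
$$\Big|\sum_{j_{m+1}\in I_{m+1}}c_{\mathbf j}\,x^{(j_{m+1})}\Big|\le\sqrt{d/P}\,\ln d\qquad\text{for all }j_1,\dots,j_m. \tag{B4}$$

**Lemma B.2.** *Fix $A>0$. For large $d$, there is a single-qubit ansatz $\{f_c:\|c\|_\infty\le P^{-1/2}\}$ of type $\nu$ whose members satisfy $L_\Theta\le L$ and*
$$|f_c(x)-\sin(c^\top\Phi(x))|\le d^{-A}\qquad\text{for all }x\text{ admissible for }c.$$

*Proof.* We write $c^\top\Phi(x)=\sum_{t=1}^T(v_t^\top x)\,\lambda_t\prod_{l\le m}\sin(h_lx^{(j_l)})$ as follows.

- For $\nu=0$, let $t$ run through all $\mathbf j$, so that $T=P$. Put $v_t=\Lambda P^{-1/2}e_{j_{m+1}}$ and $\lambda_t=\sqrt P\,c_{\mathbf j}\in[-1,1]$.
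- For $\nu=1$, let $t$ run through all $(j_1,\dots,j_m)$. Since $k\ge1$, we have $T\asymp P/d$. Put $v_t=\Lambda\sum_{j_{m+1}}c_{\mathbf j}e_{j_{m+1}}$ and $\lambda_t=1$.

In both cases, we order the indices lexicographically. For admissible $x$, (B3) gives
$$T\gtrsim BW,\qquad\|v_t\|=O(B/T),\qquad|v_t^\top x|=O\big((B/T)\ln d\big). \tag{B5}$$

Next, we use the identity
$$\lambda\prod_{l=1}^m\sin z_l=2^{-m}\sum_{\varsigma\in\{\pm1\}^m}\cos\Big(\arccos\lambda+\sum_l\varsigma_l(z_l-\pi/2)\Big).$$
It writes $c^\top\Phi$ as a sum of $2^m$ functions of the form in Lemma B.1. Their vectors are $2^{-m}v_t$, their frequencies are $\omega_t=\sum_l\varsigma_lh_le_{j_l}$, and $\lambda_t$ enters only through the phases. We have $\|\omega_t\|\le\sqrt m$. Along the lexicographic order, $j_l$ changes at most $r_1\cdots r_l$ times, and each change moves $\omega_t$ by $\sqrt2h_l$. By (B2), each path of frequencies has length $O(B)$.

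Cut each of the $2^m$ sums into groups of $\lceil d^{-\gamma}T/B\rceil$ consecutive terms, with a possibly shorter last group. Since $d^{-\gamma}T/B\to\infty$, there are $O(Bd^\gamma)$ groups, and each has $\alpha=O(d^{-\gamma}\ln d)$. Apply Lemma B.1 to each group and concatenate the circuits.

Leaving and returning to frequency zero costs $O(1)$ per group. The total weight is therefore $O(Bd^\gamma)$, which is at most $L$ for large $d$. The target rotations commute, so the circuit differs from $e^{-\mathrm ic^\top\Phi(x)Y/2}$ by
$$O\big(Bd^\gamma(d^{-\gamma}\ln d)^{p+1}\big).$$
For a sufficiently large constant $p$, this is at most $d^{-A}/2$. Measuring $X$ in the state $e^{-\mathrm igY/2}|0\rangle$ gives $\sin g$, which proves the error bound. For $\nu=0$, neither $v_t$ nor $\omega_t$ depends on $c$, so all members share their weights. $\square$

### 3. Fitting random data

**Lemma B.3.** *For random data, put $s=\min\{\pi/2,\,d^{-\gamma}\sqrt{P/n}\}$. One can select from the data a member $f$ of the ansatz of Lemma B.2, with $A=\kappa+1$, such that*
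$$\mathbb E\,\frac1n\sum_iy_if(x_i)\ge s/2$$
*for large $d$. If $s=\pi/2$, then $\max_i|f(x_i)-y_i|=o(1)$ except with negligible probability.*

*Proof.* Let $c=\frac sP\sum_iy_i\Phi(x_i)$. Then $c^\top\Phi(x_i)=s_iy_i+\xi_i$, where
$$s_i=\frac sP\|\Phi(x_i)\|^2,\qquad\xi_i=\frac sP\sum_{i'\ne i}y_{i'}\Phi(x_{i'})^\top\Phi(x_i).$$
We apply Hoeffding's inequality to polynomially many sums. The following estimates thus hold simultaneously, except with negligible probability.

First, consider the inputs. In the $l$-th tensor factor, squared norms equal $r_l+\tilde O(\sqrt{r_l})$, and inner products between distinct points are $\tilde O(\sqrt{r_l})$. Every $r_l$ grows like a power of $d$. Hence, $s_i=(1+o(1))s$ uniformly in $i$, and $\Phi(x_{i'})^\top\Phi(x_i)=\tilde O(\sqrt P)$ for $i'\ne i$.

Second, condition on the inputs and consider the labels. We obtain
$$\max_i|\xi_i|=\tilde O\big(s\sqrt{n/P}\big)=\tilde O(d^{-\gamma}),\qquad\|c\|_\infty=\tilde O\big(s\sqrt n/P\big)=\tilde O\big(d^{-\gamma}P^{-1/2}\big).$$
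For $\nu=1$, the sum in (B4) at $x=x_i$ equals $s/P$ times a linear combination of the labels. The coefficient of $y_i$ is $O(d)$, and all others are $\tilde O(\sqrt d)$. Since $n\ge d$, this sum is $\tilde O(s\sqrt{nd}/P)=\tilde O(d^{-\gamma}\sqrt{d/P})$.

On this event, $\|c\|_\infty\le P^{-1/2}$ and all $x_i$ are admissible, so we select $f=f_c$. Otherwise, we select an arbitrary member. Since $d^{-A}=o(s)$, on the event we have
$$f(x_i)=\sin(s_iy_i+\xi_i)+o(s)$$
uniformly in $i$. This proves the second claim. For the first, $y_i$ is independent of $(s_i,\xi_i)$, so
$$\mathbb E[y_i\sin(s_iy_i+\xi_i)]=\mathbb E[\sin s_i\cos\xi_i]=(1+o(1))\sin s.$$
The exceptional event contributes $o(s)$, and $\sin s\ge2s/\pi$. $\square$

### 4. Proof of Theorem IV.2

**(a)** Every model has $\mathcal R(f)=1/2$, so $\mathcal R(f)-\mathcal R_n(f)=\frac1{2n}\sum_iy_if(x_i)$. By Lemma B.3, the expected supremum is at least $s/4$. By (B3) and $\gamma<\eta/4$, we have $s\gtrsim d^{-\eta/2}\min\{1,\sqrt{V_\nu(L)/n}\}$. This proves the claim for large $d$.

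**(b)** By the Gilbert–Varshamov bound, there are at least $e^{P/8}$ vectors in $\{\pm1\}^P$ with pairwise Hamming distance at least $P/4$. Multiply them by $\epsilon P^{-1/2}$ for a small constant $\epsilon\in(0,1]$. The resulting vectors $c$ have norm $\epsilon$, and the functions $c^\top\Phi$ have pairwise $L^2$ distance at least $\epsilon$.

Khintchine's and Minkowski's inequalities, applied to one tensor factor at a time, give $\|c^\top\Phi\|_{L^6}=O(\|c\|)$. For each fixed $c$, Hoeffding's inequality shows that a uniform $x$ is admissible except with negligible probability. Lemma B.2 and $|\sin z-z|\le|z|^3/6$ therefore yield
$$\|f_c-c^\top\Phi\|_{L^2}=O(\epsilon^3)+o(1),$$
uniformly in $c$. For small $\epsilon$ and large $d$, the models $f_c$ have pairwise distance at least $\epsilon/2$. They form the required ansatz, and we set $\epsilon_0=\epsilon/4$.

Condition on the inputs and on the internal randomness of the estimator, which are independent of $f$. The estimator then has at most $2^n$ possible outputs. Each is at distance less than $\epsilon_0$ from at most one member. The probability of an error below $\epsilon_0$ is thus at most $2^ne^{-P/8}$, which tends to zero because $n=o(P)$ by (B3). $\square$

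## Appendix C: Proofs for Section III

### 1. Proof of Theorem III.1

Since $\kappa>1$, (6) gives $d^{\tau^\star}\le L_\nu^\star\le2d^{\tau^\star}$ for a constant $\tau^\star>0$.

**(a)** We may assume $\eta<\tau^\star$. For the loss $\ell(y,z)=(y-z)^2/4$, every model has $\mathcal R\ge1/4$. Clipping does not increase the training error. A model with mean squared error at most $1-\epsilon$ therefore has $\mathcal R-\mathcal R_n\ge\epsilon/4$.

If $L_\Theta<d^{-\eta}L_\nu^\star$, then (5) gives $V_\nu(\max\{1,L_\Theta\})\le d^{-\eta}n$, and $k$ is bounded. Apply Theorem A.1 with $\delta=1/n$ and $2^q=d^{o(1)}$. It shows that $|\mathcal R-\mathcal R_n|=o(1)$ simultaneously for all such models, so none of them achieves this training error.

**(b)** Apply the construction of Appendix B with $\tau=\tau^\star+\eta$, so that $L\le d^\eta L_\nu^\star$. By (5), $V_\nu(L)\gtrsim d^\eta n$, and (B3) gives $P\gtrsim d^{\eta/2}n$. Since $\gamma<\eta/4$, we have $s=\pi/2$ for large $d$. The claim follows from Lemma B.3. $\square$

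### 2. Proof of Proposition III.2

Let $\phi(x)=\bigotimes_{j=1}^qe^{-\mathrm i\pi x^{(j)}Y/2}|0\rangle$, and let $\Gamma$ be the Gram matrix of the states $\phi(x_i)$. For independent uniform $z,z'\in[-1,1]$, we have $\mathbb E\cos^2(\pi(z-z')/2)=1/2$. Hence, $\mathbb E\|\Gamma-\mathbb 1\|_F^2\le n^22^{-q}\le1/n$, and $\|\Gamma-\mathbb 1\|_F=o(1)$ with probability tending to one.

Choose $\mathcal M=\sum_iy_i|\phi(x_i)\rangle\langle\phi(x_i)|$. Then $|f_\Theta(x_i)-y_i|\le\|\Gamma-\mathbb 1\|_F^2$ and $\|\mathcal M\|\le\|\Gamma\|=1+o(1)$. Thus, $L_\Theta\le(1+o(1))\pi q$. $\square$

## References

[1] C. Szegedy et al., Intriguing properties of neural networks, arXiv:1312.6199.

[2] P. L. Bartlett, D. J. Foster, and M. Telgarsky, Spectrally-normalized margin bounds for neural networks, NeurIPS (2017).

[3] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, Understanding deep learning requires rethinking generalization, ICLR (2017).

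[4] S. Bubeck, Y. Li, and D. Nagaraj, A law of robustness for two-layers neural networks, COLT (2021).

[5] S. Bubeck and M. Sellke, A universal law of robustness via isoperimetry, NeurIPS (2021).

[6] E. Gil-Fuster, J. Eisert, and C. Bravo-Prieto, Understanding quantum machine learning also requires rethinking generalization, Nat. Commun. **15**, 2277 (2024).

[7] J. Berberich, D. Fink, D. Pranjić, C. Tutschku, and C. Holm, Training robust and generalizable quantum models, Phys. Rev. Research **6**, 043326 (2024).

[8] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, Data re-uploading for a universal quantum classifier, Quantum **4**, 226 (2020).

[9] J. Berberich, T. Fellner, and C. Holm, The interplay of robustness and generalization in quantum machine learning, arXiv:2506.08455.

[10] M. C. Caro, E. Gil-Fuster, J. J. Meyer, J. Eisert, and R. Sweke, Encoding-dependent generalization bounds for parametrized quantum circuits, Quantum **5**, 582 (2021).

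[11] L. Sen and S. Mukherjee, On the expressive power and capacity of quantum data reuploaders, arXiv:2610.09947.

[12] M. C. Caro et al., Generalization in quantum machine learning from few training data, Nat. Commun. **13**, 4919 (2022).

[13] S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141, Sec. 10.30.12.

[14] J.-Y. Ryu, T. Hur, and D. K. Park, Margin-based generalization for quantum machine learning with classical data encoding, arXiv:2610.24426.

[15] P. Rodriguez-Grasa, M. C. Caro, J. Eisert, E. Gil-Fuster, F. J. Schreiber, and C. Bravo-Prieto, A PAC-Bayesian approach to generalization for quantum models, arXiv:2603.22964.

[16] J. Hanson and M. Raginsky, Rademacher complexity of neural ODEs via Chen–Fliess series, arXiv:2401.16655.

[17] A. Y. Liu and L. Pira, The cost of removing tunability in quantum data re-uploading, arXiv:2606.25598.

[18] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981).

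[19] E. Campbell, Random compiler for fast Hamiltonian simulation, Phys. Rev. Lett. **123**, 070503 (2019).

[20] K. Wan, M. Berta, and E. T. Campbell, Randomized quantum algorithm for statistical phase estimation, Phys. Rev. Lett. **129**, 030503 (2022).

[21] C.-H. Cho, D. W. Berry, and M.-H. Hsieh, Doubling the order of approximation via the randomized product formula, Phys. Rev. A **109**, 062431 (2024).

[22] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. **133**, 167 (1968).

[23] P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. **18**, 131 (1995).

[24] I. Newman, Private vs. common random bits in communication complexity, Inf. Process. Lett. **39**, 67 (1991).

[25] J. Pauly, D. Nishimura, and A. Macovski, A k-space analysis of small-tip-angle excitation, J. Magn. Reson. **81**, 43 (1989).

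[26] M. Suzuki, Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations, Phys. Lett. A **146**, 319 (1990).

[27] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning* (Cambridge University Press, 2014), Chs. 26 and 27.
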